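# A Cubic Law for the Memory of Predictive Linear-Gaussian State

Claude

*Autonomous unpublished manuscript*

## Abstract

A Predictive Linear-Gaussian (PLG) model stores forecasts of the next $n$ observations, while an autoregression stores the last $n$ observations. The theory of PLGs assumes that the forecasts are a sufficient statistic for history. We ask how much they remember when they are not. For stationary Gaussian processes built from decaying, non-oscillating modes, we show that $n$ forecasts do the work of about $n^3$ past observations. A forecaster that retains only its own forecasts has relative excess error $O(1/t+1/n^3)$ at every time $t$, with an absolute constant, however many modes there are and however slowly they decay. The exponent is optimal already for systems of dimension $n+1$. Every steady state of the forecaster is a PLG whose forecasts are exactly calibrated for the true process. On fractional noise, its excess error is $\Theta(n^{-3})$, against $\Theta(n^{-1})$ for an autoregression of the same dimension.

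## 1 INTRODUCTION

A model that makes predictions online has to decide what to keep from the past. An Autoregressive (AR) model keeps recent observations. A predictive state representation (Littman, Sutton, & Singh, 2001) keeps predictions instead. For real-valued data, Rudary, Singh, and Wingate (2005) introduced the PLG model, whose state is the distribution of the next $n$ observations. They showed that this state loses nothing on any $n$-dimensional Linear Dynamical System (LDS), and they contrasted its infinite memory with the finite memory of an AR model.

That comparison assumes the system has dimension at most $n$. Less is known otherwise. Kulesza, Rao, and Singh (2014) showed that spectral learning with too small a rank can fail badly. Sun, Venkatraman, Boots, and Bagnell (2016) proposed to learn the state update by regressing the next observations on the previous state and the newest observation. Their guarantees for misspecified systems are expressed through the errors of those same regressions, so they do not say how much of the history survives in the state.

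Other kinds of memory are better understood. Under various hypotheses, a window of $n$ past observations has excess loss $O(1/n)$ (Sharan, Kakade, Liang, & Valiant, 2018; Park & Tu, 2026). This order is exact for fractional noise (Hosking, 1981). On that process, a globally optimized linear filter of dimension $n$ achieves $e^{-\Theta(\sqrt n)}$ (Song, 2026). A predictive state is not optimized in this way. It keeps whatever bears on the next $n$ steps and drops the rest, even if the rest would matter later.

We determine the price of this rule for processes with completely monotone covariance: the worst-case excess error is of order $n^{-3}$. To our knowledge, no rate beyond the autoregressive one was known for predictive state on this class. We also show that the rule's steady states are PLGs, even though the process is not.

## 2 PREDICTIVE STATE WITHOUT SUFFICIENCY

Let $(Y_t)_{t\in\mathbb Z}$ be a stationary, mean-zero Gaussian process, and put $Z_t=[Y_{t+1}\cdots Y_{t+n}]^T$. In a PLG, $Z_t$ has conditional law $\mathcal N(\mu_t,\Sigma_t)$ given the history, and
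$$Y_{t+n+1}=g^TZ_t+\eta_{t+n+1}.$$
Given the history, the noise has mean zero, a fixed variance $\sigma^2$, and a fixed covariance $C$ with $Z_t$. It follows that $\mu_t$ is a linear function of $\mu_{t-1}$ and $Y_t$, and hence that
$$\mu_t=\mathrm E[Z_t\mid \mu_{t-1},Y_t].\tag{1}$$
This equation makes sense whether or not $Y$ is a PLG.

**Definition of the Forecaster** Let $\mathcal H_t$ be the closed linear span of the observations up to time $t$. The *$n$-step forecaster* applies (1) for $t\ge1$, with expectations taken under the true process. Its initial state is $\mu_0=\mathrm E[Z_0\mid V]$ for any closed subspace $V\subseteq\mathcal H_0$. Empty memory, $\mu_0=0$, is one such choice. This is the forward training algorithm of Sun et al. (2016) with unlimited data.

We measure performance by the relative excess error
$$\mathcal E_t=\frac{\mathrm E[(Y_{t+1}-\mu_{t,1})^2]}{\mathrm{Var}[Y_{t+1}\mid\mathcal H_t]}-1,$$
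where $\mu_{t,1}$ is the first coordinate of $\mu_t$. We write $\mathcal A_M$ for the same quantity for the best predictor based on the last $M$ observations.

**What Is Discarded** Let $V_t$ be the span of the coordinates of $\mu_t$, and let $U_t=V_{t-1}+\mathbb RY_t$. The forecaster discards $D_t$, the orthogonal complement of $V_t$ in $U_t$. Every $d\in D_t$ is uncorrelated with both $V_t$ and $Z_t$.

This already gives $\mathcal E_t\le\mathcal A_n$ for $t\ge n$. Indeed, $Y_{t+1}-\mu_{t,1}$ is orthogonal to $V_t$ and to $D_{t-n+1},\dots,D_t$, and the sum of these spaces contains the last $n$ observations. In general there is no further gain. If $Y_t=\varepsilon_t+\frac12\varepsilon_{t-n-1}$ for white noise $\varepsilon$, and $\mu_0=0$, then $\mu_t=0$ forever and $\mathcal E_t=1/4$. Some structure is therefore needed.

**Definition 1** *$Y$ is a relaxation process if, for a finite nonzero positive measure $\nu$ on $[0,1)$,*
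$$\mathrm{Cov}[Y_t,Y_{t+k}]=\int\lambda^k\,d\nu(\lambda),\qquad k\ge0.\tag{2}$$

An atom at zero represents observation noise. The class contains every sum of independent AR(1) processes with nonnegative coefficients. It also contains *fractional noise*, defined by $(1-L)^\vartheta Y_t=\varepsilon_t$, where $L$ is the lag operator and $0<\vartheta<1/2$. For this process $d\nu\propto\lambda^{\vartheta-1}(1-\lambda)^{-2\vartheta}d\lambda$ and $\mathcal A_M\sim\vartheta^2/M$.

## 3 THE CUBIC LAW

**Theorem 1** *There are absolute constants $c_1,c_2$ such that, for every relaxation process, every $n\ge1$, every initial state, and all $1\le M\le t$,*
$$\mathcal E_t\le\mathcal A_M+c_1\frac{M^2}{n^9}\qquad\text{and}\qquad \mathcal E_t\le c_2\left(\frac1t+\frac1{n^3}\right).\tag{3}$$

The proof is in Appendix A.3. On fractional noise, the last term of the first bound is negligible beside $\mathcal A_M$ whenever $M=o(n^3)$. Thus, for $o(n^3)$ steps from empty memory, $n$ stored numbers give asymptotically the same excess error as the entire observed history.

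The exponent cannot be improved, and one missing dimension is enough to show it.

**Theorem 2** *There is an absolute constant $c_3>0$ with the following property. For every $n$, some stationary LDS of dimension $n+1$ is a relaxation process, has spectral density between $1$ and $4$, and gives*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathcal E_t\ge\frac{c_3}{n^3}$$
*from every initial state.*

The proof is in Appendix A.4.

**Why a Cube** Informally, the transfer function of a discarded variable obeys two constraints. It is controlled on the unit circle, because the variable has bounded variance. It is also orthogonal on $[0,1]$ to $n$ powers of $\lambda$, because the variable is uncorrelated with $Z_t$. Orthogonality alone leads to Chebyshev spacing, with zeros at distances $(k/n)^2$ from $1$. The two constraints together lead to the spacing $(k/n)^3$, whose slowest time scale is $n^3$.

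## 4 STEADY STATES

A *steady state* is a solution of (1) for all $t\in\mathbb Z$ in which $\mu_t$ is a time-invariant causal linear filter of $Y$. If $\nu$ has at most $n$ nonzero support points, then $Y$ is itself an $n$-dimensional PLG. The next theorem covers the remaining case.

**Theorem 3** *Suppose $\nu$ has more than $n$ nonzero support points.*

*(a) A steady state exists.*

*(b) Every steady state follows the update of a valid $n$-dimensional PLG with constant $\Sigma_t$. The law of $(\mu_t,Y_{t+1},\dots,Y_{t+n+1})$ under the true process equals its law under that PLG in equilibrium.*

*(c) For fractional noise, every steady state satisfies $c(\vartheta)n^{-3}\le\mathcal E_t\le c_2n^{-3}$, where $c(\vartheta)>0$ depends only on $\vartheta$.*

The proof is in Appendix A.5. By (b), the distributional statements that define a PLG hold exactly for the true process once we condition on the state in place of the history. By (c), the cubic law also occurs on a single standard process.

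The steady-state equations are those of pseudo-linear regression. Part (a) is therefore a close relative of the existence theorem of Regalia, Mboup, and Ashari (1999), which assumes a bounded spectrum. Our use of orthogonal polynomials with a varying weight follows the theory of rational approximation to Markov functions (Gonchar & López Lagomasino, 1978).

**Caveats** The forecaster computes exact conditional expectations, and we make no claim about finite data or finite precision. We also do not prove that (1) converges. Theorems 1 and 2 need no convergence, but the lower bound in Theorem 3(c) concerns steady states only.

## 5 CONCLUSION AND FUTURE WORK

Predictive state keeps much of its advantage over a window of past observations when it is not a sufficient statistic. On relaxation processes, its worst-case long-run excess error has order $n^{-3}$, and its steady states are calibrated PLGs.

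It remains open whether (1) always converges on this class, and how many digits or training traces are needed to realize the cubic gain. Vector observations are another natural next case.

## A APPENDIX

### A.1 Notation and Basic Identities

We write $\lesssim$ and $\asymp$ for bounds with absolute constants. Random variables carry the covariance inner product, and $P_V$ is orthogonal projection. The Hardy space of the unit disk is $H^2$, and $m$ is normalized measure on the circle.

The spectral density
$$f(z)=\int\frac{1-\lambda^2}{|1-\lambda z|^2}\,d\nu(\lambda)$$
is bounded away from zero. Hence $f=|\psi|^2$, where $\psi\in H^2$ is outer, $\psi>0$ on $(-1,1)$, and $1/\psi$ is bounded. We have $Y_t=\sum_j\psi_j\varepsilon_{t-j}$ with orthonormal innovations $\varepsilon_t$.

Each $v\in\mathcal H_t$ equals $\sum_j\phi_j\varepsilon_{t-j}$ for some $\phi\in H^2$. Its *transfer function* at time $t$ is $\hat v=\phi/\psi$, and
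$$\int\hat v^2\,d\nu\le\|v\|^2,\qquad\langle v,Y_{t+k}\rangle=\int\hat v(\lambda)\lambda^k\,d\nu\quad(k\ge0).\tag{4}$$
For polynomial $\hat v$, the first integral is the covariance of $v$ with its mirror image about time $t$, and the second formula is (2). The general case follows by density.

**Change of Scale** For a given $\delta>0$, put
$$s(z)=\frac{1-z}{1+z},\qquad u(z)=\frac{s(z)}\delta.$$
For $\lambda\in[0,1)$ we have $1-\lambda\asymp s=\delta u$. At a point of the circle with $s(z)=i\omega$, the density is
$$\tilde f(\omega)=\int\frac{s(\lambda)(1+\omega^2)}{s(\lambda)^2+\omega^2}\,d\nu(\lambda).$$
So $\tilde f$ is nonincreasing in $|\omega|$, and $\omega^2\tilde f$ is nondecreasing. Poisson's formula gives $\log\psi(\lambda)^2=\mathrm E\log\tilde f(s(\lambda)X)$ for a standard Cauchy variable $X$. With $F=\tilde f(\delta)$, these facts yield
$$\psi(\lambda)\gtrsim\frac{\sqrt F}{1+u(\lambda)}\quad(0\le\lambda<1),\qquad\int\frac{u}{1+u^2}\,d\nu\le\delta F.\tag{5}$$

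**Covariance with the Future** For $d\in\mathcal H_\tau$, define
$$\gamma_d(z)=\sum_{k\ge1}\langle d,Y_{\tau+k}\rangle z^k,\qquad\frac{\gamma_d}{\psi}=\sum_{k\ge1}J_kz^k,\qquad d^\sharp=\sum_{k\ge1}J_k\varepsilon_{\tau+k}.$$
The last sum may be truncated at the latest time under consideration. Then $d^\sharp$ is orthogonal to $\mathcal H_\tau$ and has the same covariances as $d$ with later observations. Therefore
$$\langle v,d-d^\sharp\rangle=\langle v',d\rangle\quad\text{if }v'\in\mathcal H_\tau\text{ and }v-v'\in\mathrm{span}(Y_{\tau+1},Y_{\tau+2},\dots).\tag{6}$$

### A.2 Three Auxiliary Estimates

**Lemma 1** *Every relaxation process has $\mathcal A_M\lesssim1/M$.*

*Proof.* Write $z=e^{i\theta}$ and $x=\sin^2(\theta/2)$. Since $|1-\lambda z|^2=(1-\lambda)^2+4\lambda x$, the density $f$ is a Stieltjes function of $x$. Its reciprocal therefore has the form
$$\frac1f=a_0+a_1x+\int_{(0,\infty)}\frac{x}{x+v}\,d\rho(v),$$
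with $a_0,a_1\ge0$ and $\rho$ positive (Schilling, Song, & Vondraček, 2012, Chapters 6–7).

Let $R=\sin^2((M+1)\theta/2)/((M+1)^2x)$. This is a polynomial of degree $M$ in $x$, with $R(0)=1$ and all zeros in $(0,1]$, so $R(-v)\ge1$. Multiplying the integrand above by $1-R(x)/R(-v)$ turns $1/f$ into a polynomial $P$ of degree at most $M$, with $0\le1-R\le fP\le1$.

The Fejér–Riesz factor of $P$, scaled to have constant term $1$, is a prediction-error filter of order $M$. Thus
$$1+\mathcal A_M\le\frac{\int fP\,dm}{\exp\int\log(fP)\,dm}\le\exp\Big(-\int\log(1-R)\,dm\Big).$$
The exponent is $O(1/M)$, because $R\lesssim(M\theta)^{-2}$ and $1-R\gtrsim\min(1,M^2\theta^2)$ for $|\theta|\le\pi$. ∎

**Lemma 2** *Let $\Pi(u)=\prod_{k\ge1}(1+u/k^3)$. For $u\ge0$ and positive integers $k$,*
$$\frac{\Pi(-u)^2}{\Pi(u)}\lesssim(1+u)^{-1/2},\qquad\frac{\Pi(k^3)}{\Pi'(-k^3)^2}\lesssim k^{11/2}.$$

*Proof.* Put $u=x^3$ and $\varpi=e^{2\pi i/3}$. Euler's products and Stirling's formula give
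$$\Pi(u)=\frac1{\Gamma(1+x)|\Gamma(1+\varpi x)|^2}\asymp\frac{e^{2\pi x/\sqrt3}}{(1+x)^{3/2}},\qquad\Pi(u)\Pi(-u)=\frac{\sin(\pi x)\,|\sin(\pi\varpi x)|^2}{(\pi x)^3}.$$
Hence $|\Pi(u)\Pi(-u)|\lesssim e^{\sqrt3\pi x}(1+x)^{-3}$. Differentiating in $u$ at $x=k$ gives $\Pi(k^3)|\Pi'(-k^3)|\asymp e^{\sqrt3\pi k}k^{-5}$. Square each of these two estimates and divide by $\Pi^3$. The exponentials cancel. ∎

**Lemma 3** *Let $\delta=N^{-3}$ for an integer $N\ge1$. There are real polynomials $p,b$ such that $B=p/b$ is a Blaschke product of degree $16N$ in lowest terms and, on $[0,1)$,*
$$b\gtrsim(1+u)^8,\qquad p^2/b\lesssim(1+u)^{-4}.$$

*Proof.* Define $\lambda_k\in[0,1)$ by $u(\lambda_k)=k^3$ for $k\le N$, and set
$$p_1=z^N\prod_{k\le N}\frac{z-\lambda_k}{1-\lambda_k}=z^N\prod_{k\le N}\frac{1-u/k^3}{1+s},\qquad b_1=\prod_{k\le N}\frac{1-\lambda_kz}{1-\lambda_k}=\prod_{k\le N}\frac{1+u/k^3}{1+s}.$$
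On $[0,1)$ every factor of $b_1$ is at least $1$, so $b_1\ge(1+u)/2$. The omitted factors of $\Pi$ satisfy
$$\prod_{k>N}(1+u/k^3)\le e^{Ns/2},\qquad\prod_{k>N}(1-u/k^3)\ge\prod_{k>N}(1-N^2/k^2)^s=\binom{2N}{N}^{-s}\ge4^{-Ns},$$
where the second bound uses concavity of the logarithm. Also $\lambda^{2N}\le e^{-4Ns}$. Since $\frac12+\log16<4$, we obtain $p_1^2/b_1\le\Pi(-u)^2/\Pi(u)$. Take $p=p_1^8$ and $b=b_1^8$, and apply Lemma 2. ∎

### A.3 Proof of Theorem 1

For $d\in\mathcal H_\tau$, with transfer function taken at time $\tau$, put
$$Q(d)=\int\hat d(\lambda)^2(1-\lambda)^3\lambda\,d\nu.$$
We first show that $Q$ is small for discarded variables, and then that it controls $d^\sharp$.

**Lemma 4** *Let $n\ge16N+2$, $\delta=N^{-3}$, and $M\le1/\delta$. Suppose finitely many variables $d_i\in\mathcal H_{\tau_i}$ satisfy $d_i\perp Z_{\tau_i}$, with all $\tau_i$ among $M$ consecutive times. If their Gram matrix has norm at most $\Lambda$, then $\sum_iQ(d_i)\lesssim\Lambda\delta^3$.*

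*Proof.* Let $\ell=1/(1+u)$. On the disk, $|\ell|\le1$ and $|(1-z)\ell|\le2\delta$. With $B=p/b$ from Lemma 3, decompose orthogonally in $H^2$:
$$\hat d_i\psi\ell=q_i/b+B\chi_i,\qquad\deg q_i<16N,\quad\chi_i\in H^2.$$
Put $d\rho=(1-\lambda)^2\lambda\,d\nu$. By (4), $\int\hat d_iq_i\,d\rho=0$. Multiplying the decomposition by $b\hat d_i$ gives
$$\int\hat d_i^2\psi\ell b\,d\rho=\int\hat d_i\,p\chi_i\,d\rho.$$
The left side is finite by (4), since $\psi(\lambda)(1-\lambda)^2$ is bounded. Cauchy–Schwarz now yields
$$\int\hat d_i^2\psi\ell b\,d\rho\le\int\frac{p^2\chi_i^2}{b\ell\psi}\,d\rho.\tag{7}$$

Fix $\lambda$ and let $k_\lambda=1/(1-\lambda z)$. Then
$$\chi_i(\lambda)=\langle\hat d_i\psi\ell,Bk_\lambda\rangle_{H^2}=\langle d_i,\xi_{\tau_i}\rangle,$$
where $\xi$ is the stationary process obtained from $\varepsilon$ by the two-sided filter $\bar\ell Bk_\lambda$. It satisfies $\|\xi_t\|\le\|k_\lambda\|$ and $\|\xi_{t+1}-\xi_t\|\le2\delta\|k_\lambda\|$. Write each $\xi_{\tau_i}$ as the value at the start of the window plus increments. The Gram bound and Minkowski's inequality give
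$$\sum_i\chi_i(\lambda)^2\le\Lambda(1+2M\delta)^2\|k_\lambda\|^2\lesssim\frac\Lambda{1-\lambda}.$$

By (5) and Lemma 3, the left side of (7) is $\gtrsim\sqrt F\,Q(d_i)/\delta$. The sum of the right sides is
$$\lesssim\frac{\Lambda\delta}{\sqrt F}\int\frac{u}{(1+u)^2}\,d\nu\le\Lambda\delta^2\sqrt F.$$
Comparing the two proves the lemma. ∎

**Lemma 5** *If $d\in\mathcal H_\tau$ is orthogonal to $Y_{\tau+1}$ and $Y_{\tau+2}$, then $J_k^2\le k^2Q(d)$ for all $k$.*

*Proof.* By (4), $\gamma_d(z)=z\int\hat d\,\lambda(1-\lambda z)^{-1}d\nu$. Orthogonality lets us subtract from $(1-\lambda z)^{-1}$ its linear Taylor polynomial at $\lambda=1$. This leaves
$$\frac{\gamma_d(z)}{\psi(z)}=\frac{z^3\,\Theta(z)}{(1-z)^2},\qquad\Theta(z)=\frac1{\psi(z)}\int\frac{\hat d\,\lambda(1-\lambda)^2}{1-\lambda z}\,d\nu.$$
The function $\Theta$ is bounded and analytic. Cauchy–Schwarz and the formula for $f$ give $|\Theta|^2\le Q(d)$ on the circle. The $j$th coefficient of $\Theta/(1-z)^2$ is $j+1$ times a Fejér mean of $\Theta$, so its modulus is at most $(j+1)\sqrt{Q(d)}$. ∎

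We now prove the theorem. Normalize $\psi(0)=1$. Since $\mathcal E_t\le\mathcal A_1\lesssim1$, we may assume that $n$ exceeds an absolute constant. Take $N=\lfloor(n-2)/16\rfloor$, so that $\delta\asymp n^{-3}$. Put $\eta^2=c(M\delta)^3$, where $c\ge1$ is a valid constant in Lemma 4. Suppose first that $\eta\le1/6$.

List orthonormal bases of $D_{t-M+1},\dots,D_t$ and of $V_t$. Let $\Phi$ map a coefficient vector to the corresponding combination of listed variables. Define $\Psi$ in the same way, replacing each discarded $d$ by $d^\sharp$, truncated at time $t+1$, and each basis vector of $V_t$ by zero.

Every variable listed after the basis of $D_\tau$ lies in $V_\tau+\mathrm{span}(Y_{\tau+1},\dots,Y_t)$, and $V_\tau\perp D_\tau$. Also $d^\sharp\perp\mathcal H_\tau$ for $d\in D_\tau$. So (6) gives
$$\Phi^*\Phi=I+\Phi^*\Psi+\Psi^*\Phi.$$
With $\Lambda=\|\Phi\|^2$, Lemmas 4 and 5 give
$$\|\Psi\|^2\le\eta^2\Lambda,\qquad\|\Psi^*\varepsilon_{t+1}\|^2\le\eta^2\Lambda/M.$$
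Thus $\|\Phi^*\Phi-I\|\le2\eta\Lambda\le\Lambda/3$. It follows that $\Lambda\le3/2$ and $\Phi^*\Phi\succeq I/2$.

Let $e=Y_{t+1}-\mu_{t,1}$, so that $\|e-\varepsilon_{t+1}\|^2=\mathcal E_t$. By (6) and $e\perp V_t$, we have $\Phi^*e=\Psi^*e$. The range $W$ of $\Phi$ contains $\mu_{t,1}$ and the last $M$ observations. Hence $\|e-P_We\|^2\le1+\mathcal A_M$, and
$$\mathcal E_t-\mathcal A_M\le\|P_We\|^2\le2\|\Psi^*e\|^2\le6\eta^2\left(\frac1M+\mathcal E_t\right).$$
By Lemma 1 this first gives $\mathcal E_t\lesssim1/M$. Substituting back gives $\mathcal E_t-\mathcal A_M\lesssim\eta^2/M\asymp M^2/n^9$.

If $\eta>1/6$, apply this result with the largest admissible window, which has length of order $n^3$. It gives $\mathcal E_t\lesssim n^{-3}\lesssim M^2/n^9$. The second bound in (3) follows from the first with $M=\min(t,n^3)$. ∎

### A.4 Proof of Theorem 2

Set $\delta=1/(8n^3)$ and $\mathcal U=\{2,3\}\cup\{1^3,\dots,(n-1)^3\}$. For $v\in\mathcal U$, define $\lambda_v$ by $u(\lambda_v)=v$, so that $\lambda_v\ge5/11$. Give $\nu$ mass $1$ at zero and mass $\delta v^{1/3}$ at each $\lambda_v$. This is a diagonal LDS of dimension $n+1$ with unit observation noise, and
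$$1\le f\le1+\sum_vv^{-2/3}<4.$$

Let $\mathcal X_t$ be the span of the full-history forecasts $P_{\mathcal H_t}Y_{t+k}$, $k\ge1$. By (4), a variable in $\mathcal H_t$ is orthogonal to $\mathcal X_t$ exactly when its transfer function vanishes at every $\lambda_v$. In innovation coordinates, $\mathcal X_t$ is therefore the span of the $n+1$ functions $1/(1-\lambda_vz)$.

**Step 1: Discarded State Affects the Future** We claim that
$$\|P_{\mathcal X_t}d\|\lesssim\|\gamma_d\|_{H^2}\qquad\text{if }d\in\mathcal H_t\text{ and }d\perp Z_t.\tag{8}$$
The $n$ orthogonality conditions determine the vector $(\hat d(\lambda_v))_v$ up to a scalar. It is thus enough to find one nonzero such $d$ with $\|d\|\lesssim\|\gamma_d\|$.

Let $P(u)=\prod_v(1+u/v)$, and define
$$\hat d=\sum_v\frac{(1+\delta v)^{n-1}}{\lambda_vv^{1/3}P'(-v)}L_v,\qquad L_v=\frac{P(-u)}{P(u)(v-u)}\cdot\frac{P(v)}{P'(-v)}.$$
The function $L_v$ equals $1$ at $\lambda_v$ and $0$ at the other nodes. Partial fractions give
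$$\frac{\gamma_d(z)}z=\frac{1+\delta u}2\sum_v\frac{(1+\delta v)^n}{P'(-v)(u+v)}=\frac{(1+\delta u)(1-\delta u)^n}{2P(u)}.$$
This vanishes to order $n$ at $z=0$, so $d\perp Z_t$. It is $\gtrsim1$ at the point where $u=1$, and there $1-z^2\asymp\delta$. Hence $\|\gamma_d\|\gtrsim\sqrt\delta$.

On the circle, $|P(-u)/P(u)|=1$ and $\int|v-u|^{-2}dm\le\delta/v$. Therefore
$$\|d\|\lesssim\sqrt\delta\sum_v\frac{(1+\delta v)^nP(v)}{v^{5/6}P'(-v)^2}.$$
The factors $k=n,\dots,2n-1$ of $\Pi$ show that $(1+\delta v)^nP(v)\lesssim v^2\Pi(v)$. For a cube $v\in\mathcal U$, the omitted factors at $-v$ lie in $(0,1)$, so $|P'(-v)|\gtrsim v^2|\Pi'(-v)|$. By Lemma 2, that term of the sum is $O(1/v)$. The terms $v=2,3$ are bounded because $\Pi(-2)$ and $\Pi(-3)$ are nonzero. Thus $\|d\|\lesssim\sqrt\delta$, proving (8).

**Step 2: State Must Be Discarded** Below, sums over $d\in D_\tau$ run over an orthonormal basis. Put
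$$S_T=\sum_{\tau=1}^T\sum_{d\in D_\tau}\|\gamma_d\|^2,\qquad\tilde d=P_{\mathcal X_\tau}d-d^\sharp.$$
Since $|\psi|\ge1$, no truncation of $d^\sharp$ is needed, and (8) gives $\|\tilde d\|\lesssim\|\gamma_d\|$.

Updating a forecast by the newest innovation shows that $\mathcal X_\tau\subseteq\mathcal X_{\tau-1}+\mathbb RY_\tau$. Given $x=x_t\in\mathcal X_t$, choose $x_\tau\in\mathcal X_\tau$ successively, with $x_\tau-x_{\tau-1}\in\mathbb RY_\tau$. Then
$$\mathrm{dist}(x_\tau,V_\tau)^2\le\mathrm{dist}(x_{\tau-1},V_{\tau-1})^2+\sum_{d\in D_\tau}\langle x_\tau,d\rangle^2.$$
The variables $d$ and $P_{\mathcal X_\tau}d$ have the same covariances with the future, so (6) gives $\langle x_\tau,d\rangle=\langle x,\tilde d\rangle$.

Sum over $1\le\tau\le t$ and over an orthonormal basis of $\mathcal X_t$, obtained by shifting a fixed basis in time. Each $\hat x_0$ is the tail of a fixed $H^2$ Taylor series, so $\|x_0\|\to0$ as $t\to\infty$. Since $\dim\mathcal X_t=n+1$ and $\dim V_t\le n$, we obtain
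$$1-o(1)\le\sum_{\tau=1}^t\sum_{d\in D_\tau}\|P_{\mathcal X_t}\tilde d\|^2.\tag{9}$$

Orthonormalizing the functions $1/(1-\lambda_vz)$ gives the Takenaka–Malmquist basis. Its elements have squared moduli $(1-\lambda_v^2)/|1-\lambda_vz|^2\le1/(\delta v)$ on the circle. By Parseval's identity,
$$\sum_{t\in\mathbb Z}\|P_{\mathcal X_t}\tilde d\|^2\le\|\tilde d\|^2\sum_v\frac1{\delta v}\lesssim\frac{\|\gamma_d\|^2}\delta.$$
Summing (9) over $t\le T$ now gives $S_T\gtrsim\delta(T-o(T))$.

**Step 3: Discarded Information Becomes Error** Let $\mathcal F_t$ be the closed span of the observations after time $t$, and write $I$ for mutual information. Since $1\le f\le4$, the spaces $\mathcal H_t$ and $\mathcal F_t$ are at a positive angle, so the quantities below are finite. The chain rule gives
$$\begin{aligned}I(U_t;\mathcal F_t)&=I(V_{t-1};\mathcal F_{t-1})+I(Y_t;\mathcal F_t)-I(V_{t-1};Y_t)\\&=I(V_{t-1};\mathcal F_{t-1})+\tfrac12\log(1+\mathcal E_{t-1}).\end{aligned}$$
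The second line uses the equality of the forward and backward innovation variances.

On the other hand, $V_t$ and the basis variables of $D_t$ are independent, so
$$I(U_t;\mathcal F_t)\ge I(V_t;\mathcal F_t)+\sum_{d\in D_t}I(d;\mathcal F_t).$$
Here $I(d;\mathcal F_t)\ge\frac12\|P_{\mathcal F_t}d\|^2\ge\frac18\|\gamma_d\|^2$, because $f\le4$. Telescoping gives
$$\sum_{t<T}\mathcal E_t\ge S_T/4-2I(V_0;\mathcal F_0),$$
and Step 2 completes the proof. ∎

### A.5 Proof of Theorem 3

**A Quadrature Model** Let $b$ be a real polynomial of degree at most $n$, with $b(0)=1$ and no zeros in the closed disk. Let $p$ be the monic orthogonal polynomial of degree $n$ for $\lambda\,d\nu/b$. Write its zeros as $0<\alpha_1<\dots<\alpha_n<1$, and put $a(z)=\prod_i(1-\alpha_iz)$.

Gauss–Radau quadrature gives a measure $\nu^*$, with positive masses at $0,\alpha_1,\dots,\alpha_n$, that agrees with $\nu$ on all $q/b$ with $\deg q\le2n$. Its process $Y^*$ is a stationary $n$-dimensional LDS. Its density $f^*$ has the form
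$$\kappa_0+\sum_i\frac{\kappa_i}{\alpha_i+\alpha_i^{-1}-z-z^{-1}},\qquad\kappa_0,\dots,\kappa_n>0.$$
As a function of $z+z^{-1}$, its zeros and poles interlace. Hence
$$f^*\propto|b^*/a|^2,\qquad b^*=\prod_i(1-\beta_i^*z),\qquad0<\beta_1^*<\alpha_1<\dots<\beta_n^*<\alpha_n.\tag{10}$$

For $|k|\le2n$, partial fractions write $z^k/|b|^2$ as $q_1(z)/b(z)+q_2(1/z)/b(1/z)$, with both numerators of degree at most $2n$. The quadrature is exact for its Poisson integral $(q_1+q_2)/b$. Therefore $W=b(L)^{-1}Y$ and $W^*=b(L)^{-1}Y^*$ have the same covariances through lag $2n$.

**Steady States Correspond to $b^*=b$** Suppose $b^*=b$. Then $W^*$ is autoregressive with polynomial $a$. Put $V_t=\mathrm{span}(W_t,\dots,W_{t-n+1})$. By the Yule–Walker equations, $p(L)W_t$ spans the orthogonal complement of $V_t$ in $V_{t-1}+\mathbb RY_t$. By (4) it is orthogonal to $Z_t$. No nonzero element $q(L)W_t$ of $V_t$ is orthogonal to $Z_t$, since that would force $\int q^2\lambda\,d\nu/b=0$. Thus $\mu_t=P_{V_t}Z_t$ spans $V_t$ and is a steady state.

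Conversely, by (1), the transfer functions of a steady state span a subspace of $H^2$ invariant under the backward shift. If its dimension is $r\le n$, it equals $\{q/b:\deg q<r\}$ for some $b$ as above with $\deg b\le r$. The discarded direction is $\bar p/b$ with $\bar p$ monic of degree $r$. By (4), $\bar p$ is orthogonal for $\lambda\,d\nu/b$ to all polynomials of degree below $n$. Hence $r=n$ and $\bar p=p$.

The variable $p(L)W_t$ is orthogonal to $V_t$ and $Z_t$, and so to $W_{t-n+1},\dots,W_{t+n}$. These are the Yule–Walker equations for $a$ through lag $2n$. Consequently $f$ shares its covariances through lag $n$ with a multiple of $|b/a|^2$. It also shares them with $f^*$. The difference of those two densities is $R/|a|^2$, for a real trigonometric polynomial $R$ of degree at most $n$. Integrating against $R$ gives $R=0$, so $b=b^*$.

**Part (b)** The forecasts of $Y^*$ from its infinite past follow a valid PLG update with constant covariance (Rudary et al., 2005, Theorem 1). Since $W^*$ is autoregressive, they are the regressions of $Z_t^*$ on $W_t^*,\dots,W_{t-n+1}^*$. The vector $(W_{t-n+1},\dots,W_{t+n+1})$ has the same law as its starred counterpart. Hence $\mu_t$ has the same transfer functions as those forecasts, and the stated joint laws agree.

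**Part (a)** Fix $\bar\beta<1$. For $0\le\beta_1\le\dots\le\beta_n\le\bar\beta$, take $b=\prod_i(1-\beta_iz)$. The map $\beta_i\mapsto\min(\beta_i^*,\bar\beta)$ is continuous, so Brouwer's theorem gives a fixed point. There $\beta_i<\alpha_i$ for all $i$.

Put $q=p/(\lambda-\alpha_n)$. We have $\int pq\lambda\,d\nu/b=0$ and $0<b\le1$ on $[0,1]$. On $(\alpha_n,1)$ we also have $0\le pq/b\le1$. Thus
$$\int_{\lambda<\alpha_n}(\alpha_n-\lambda)q^2\lambda\,d\nu\le\nu((\alpha_n,1)).$$
As $\alpha_n\to1$, the right side tends to zero. The left side stays bounded below, uniformly over monic $q$ of degree $n-1$. So $\alpha_n\le\bar\alpha<1$, where $\bar\alpha$ depends only on $n$ and $\nu$. Choosing $\bar\beta=\bar\alpha$ gives $b^*=b$.

**Part (c): Few Modes Are Slow** The upper bound follows from Theorem 1 by letting $t\to\infty$. For the lower bound, let $K(y)=\#\{i:1-\alpha_i\le y\}$. We first show that $K(n^{-3})\le10$, using three classical facts about orthogonal polynomials of degree $n$ on $[0,1]$.

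1. Multiplying the weight by $\lambda$ or $1-\lambda$ gives zeros that interlace the old ones (Chihara, 1978, Section I.7).
2. Multiplying the weight by a positive increasing function moves every zero to the right (Szegő, 1975, Section 6.12).
3. For the weight $1/(a(\lambda)\sqrt{\lambda(1-\lambda)})$, the polynomial is proportional to $\mathrm{Re}\prod_j(e^{i\theta}-\rho_j)$, where $\lambda=\cos^2(\theta/2)$ and $(1-\rho_j)/(1+\rho_j)=\sqrt{1-\alpha_j}$ (Szegő, 1975, Section 2.6).

Our weight is $\lambda^\vartheta(1-\lambda)^{-2\vartheta}/b$. Multiply it by $1-\lambda$, and then by $\lambda^{1/2-\vartheta}(1-\lambda)^{2\vartheta-3/2}b/a$, which is increasing by (10). Dividing by $\lambda$ then gives the weight in fact 3.

With $y=1-\lambda$ and $\tilde y=y/(1-y)$, the argument of $e^{i\theta}-\rho_j$ is $\arctan\sqrt{\tilde y}+\arctan\sqrt{\tilde y/(1-\alpha_j)}$. Counting zeros by the total argument gives
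$$K(y)\le3+\frac n\pi\sqrt{\tilde y}+\frac1\pi\int_0^{\pi/2}K(\tilde y\cot^2\varphi)\,d\varphi.\tag{11}$$

Let $S(y)=\min(1,(100y)^{1/3})$. For $y<1/100$, put $w=10\sqrt{\tilde y}<1.01$. We have $\int_0^{\pi/2}\cot^{2/3}\varphi\,d\varphi=\pi$. Where $\tan\varphi\le w/8$, a set of length at least $w/9$, the truncation in $S$ lowers $(w\cot\varphi)^{2/3}$ by at least $3$. Therefore
$$\frac{\sqrt{\tilde y}}\pi+\frac1\pi\int_0^{\pi/2}S(\tilde y\cot^2\varphi)\,d\varphi\le\frac w{10\pi}+w^{2/3}-\frac w{3\pi}\le w^{2/3}-\frac w{50}\le S(y).$$
For $y\ge1/100$ we have $K(y)\le nS(y)$ trivially. So (11) shows that $\Delta=\sup_y(K-nS)_+$ satisfies $\Delta\le3+\Delta/2$. Hence $K(n^{-3})\le6+100^{1/3}<11$.

**Part (c): Few Slow Modes Cause Error** The forecast error is $a(L)W_{t+1}$, so $\mathcal E_t=\|a\psi/b-1\|_{H^2}^2$ with $\psi=(1-z)^{-\vartheta}$. Suppose that $n^3\mathcal E_t\to0$ along some sequence of steady states.

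Put $z=1-\zeta/n^3$ with $|\zeta-1|<1$, so that $1-|z|\ge(1-|\zeta-1|)/n^3$. The point-evaluation bound in $H^2$ gives $a\psi/b\to1$ locally uniformly in $\zeta$. Taking logarithmic derivatives,
$$\int_{\mathcal I}\frac{dv}{(\zeta+v)^2}\longrightarrow\frac\vartheta\zeta,\qquad\text{where }\mathcal I=\bigcup_i\left[n^3\frac{1-\alpha_i}{\alpha_i},\ n^3\frac{1-\beta_i^*}{\beta_i^*}\right].$$
The intervals are disjoint by (10). By Stieltjes inversion, every weak-* limit of the indicators of $\mathcal I$ equals $\vartheta$ almost everywhere on $(0,\infty)$.

But at most ten of the intervals meet $[0,1]$. Along a subsequence their endpoints in $[0,1]$ converge, so the limit takes only the values $0$ and $1$ there. This contradicts $0<\vartheta<1/2$. ∎
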